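# Uniqueness Thresholds for Rank One Approximations of Positive Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spread of a positive tensor $T$ is the least $\kappa$ such that $R\le T\le\kappa R$ for some positive rank one tensor $R$. It is shown that a positive tensor of order three with spread at most $5$ has a unique best rank one approximation, and that $5$ cannot be increased in any format with all dimensions at least $2$. For uniqueness of the non-negative $\ell^p$-singular vector tuple in order three, with $2\le p<3$, the exact threshold is $(3p-1)/(3-p)$. We then consider the threshold that is valid in all orders and dimensions at once. For $p=2$ it lies between $1+\sqrt2$ and $17/4$. For $p\ge6$ it is within a factor $8p^2$ of $e^{p/e}$.

## 1. Introduction

Positive tensors arise as tables of counts, intensities or probabilities, and their simplest summary is a rank one approximation. For a positive matrix the best such approximation is unique, by the Perron–Frobenius theorem. In higher order this can fail. We ask how far from rank one a positive tensor must be before it does. Earlier work and our results are described after the necessary definitions.

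**1.1. Definitions and notation.** A tensor of order $n\ge3$ and format $d_1\times\dots\times d_n$, with all $d_i\ge2$, is a real function on $I=I_1\times\dots\times I_n$, where $|I_i|=d_i$. Inequalities between tensors and powers of vectors are entrywise. We write $T(u)=\langle T,u_1\otimes\dots\otimes u_n\rangle$ and $t_+=\max(t,0)$. Logarithms are natural.

For $p>1$, let $\Sigma_p$ be the set of tuples $u=(u_1,\dots,u_n)$ with $u_i\ge0$ and $\|u_i\|_p=1$.

**Definition 1** ([10]). A tuple $u\in\Sigma_p$ is a *non-negative $\ell^p$-singular vector tuple* of $T$ if, for some $\lambda$,
$$\langle T,\otimes_{j\ne i}u_j\rangle=\lambda u_i^{p-1},\qquad 1\le i\le n. \tag{1.1}$$
It is an *$\ell^p$-maximiser* if it maximises $T(u)$ on $\Sigma_p$.

Best approximations are taken in the Euclidean norm, and correspond to $p=2$.

**Definition 2.** The *spread* $\kappa(T)$ of a positive tensor $T$ is the least $\kappa$ such that $R\le T\le\kappa R$ for some positive rank one tensor $R$.

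The minimum exists by compactness, and $\kappa(T)\le\max T/\min T$. The condition $\kappa(T)\le5$, for instance, says that $T$ is a positive rank one tensor whose entries have been altered by relative errors of at most $2/3$.

**1.2. Motivation.** Almost every tensor has a unique best rank one approximation [6, 12]. Qi and Comon [12, Lemma 13 and Theorem 15] state that this holds for every positive tensor. That statement is too strong. Its proof deduces $\alpha_i=1$ from $\prod_{j\ne i}\alpha_j\le\alpha_i\le1$, which does not follow. The journal version, written with Lim [13], shows instead that the exceptional tensors lie on a hypersurface. It is then natural to ask how far the positivity argument can be made to go.

Two sufficient conditions are known. The first restricts the exponent; see also [8].

**Theorem 3** (Friedland, Gaubert, Han [5]). *If $p\ge n$, a positive tensor of order $n$ has exactly one non-negative $\ell^p$-singular vector tuple.*

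Counterexamples with $p<n$ are given in [5, §6]. The second condition comes from the multilinear Birkhoff–Hopf theorem of Gautier and Tudisco [7, Theorem 4.6 and Lemma 5.1]. Their cross ratios are at most $\kappa(T)^2$, so in terms of the spread their result reads as follows.

**Theorem 4** (Gautier, Tudisco). *A positive tensor of order $n$ with $\kappa(T)<n/(n-2)$ has exactly one non-negative $\ell^2$-singular vector tuple.*

This bound is $3$ in order three, and tends to $1$ as $n$ grows. For general $p$ the same contraction argument requires $(n-1)\frac{\kappa-1}{\kappa+1}<p-1$. For a fixed spread $\kappa>1$, both approaches therefore need $p$ to grow linearly with the order.

**1.3. Contributions.** Section 2 reduces the question to a variance inequality, by means of known ideas. Section 3 treats rank one approximation. Theorem 11 shows that the exact threshold in order three is $5$, and more generally $(3p-1)/(3-p)$ for $2\le p<3$. Theorem 13 shows that spread at most $1+\sqrt2$ suffices for $p=2$ in every order, whereas $17/4$ does not suffice in large order.

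Section 4 treats large $p$. By Theorem 16, uniqueness holds in every order once
$$p\ge e\log\kappa+2e\log\log\kappa+O(1)\qquad(\kappa\to\infty),$$
and the constant $e$ in the leading term is optimal. The proof is completed in Section 5. We do not determine the exact Euclidean threshold for any $n\ge4$.

## 2. Uniqueness and variances

From now on $T$ is positive.

**Definition 5.** A *scaling* of $T$ is an entrywise product of $T$ with a positive rank one tensor. A *law* of $T$ is a scaling whose entries sum to $1$, viewed as a probability measure on $I$. A law $P$ *satisfies $(V_p)$* if
$$\operatorname{Var}_P\Big(\sum_i f_i\Big)\le p\sum_i\operatorname{Var}_P f_i \tag{$V_p$}$$
whenever each $f_i$ is a real function of the coordinate $x_i$ alone.

Scaling does not change the spread. If $\kappa(T)\le\kappa$, every law of $T$ has the form
$$P=w\mu/Z,\qquad 1\le w\le\kappa,\qquad Z=\mathbb E_\mu w, \tag{2.1}$$
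where $\mu$ is a product probability measure.

Inequality $(V_p)$ is a form of spectral independence [2]. Its link with concavity, used below, is the fractional log-concavity of [1]. The lemmas of this section are tools, and are proved for completeness.

**Lemma 6.** *Every $\ell^p$-maximiser of $T$ satisfies (1.1). Every solution $u\in\Sigma_p$ of (1.1) is positive, with $(u_i(a)/u_i(b))^{p-1}\ge\min T/\max T$. The map $u\mapsto T(u)\,u_1\otimes\dots\otimes u_n$ is a bijection from the $\ell^2$-maximisers to the best rank one approximations of $T$, whether real or non-negative.*

*Proof.* The left side of (1.1) is a positive vector whose entries differ by a factor of at most $\max T/\min T$. This gives the second claim. The first is the equality case of Hölder's inequality.

For real unit vectors $u_i$ and $U=\otimes_iu_i$, we have $\min_\alpha\|T-\alpha U\|^2=\|T\|^2-T(u)^2$. Moreover $|T(u)|\le T(|u|)$, with equality only if $U\ge0$ or $U\le0$. The last claim follows. $\square$

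Let $\Pi$ be the set of tuples $\pi=(\pi_1,\dots,\pi_n)$ of positive probability vectors, and put
$$\Psi(\pi)=\log T(\pi_1^{1/p},\dots,\pi_n^{1/p}).$$
Let $P$ be the law proportional to $T(x)\prod_i\pi_i(x_i)^{1/p}$. For a direction $\delta$ tangent to $\Pi$, put $f_i=\delta_i/\pi_i$. Then
$$\Psi(\pi+t\delta)-\Psi(\pi)=\log\mathbb E_P\prod_i(1+tf_i)^{1/p},$$
so the derivatives at $t=0$ are
$$\Psi'=\frac1p\sum_i\mathbb E_Pf_i,\qquad \Psi''=\frac1{p^2}\operatorname{Var}_P\Big(\sum_if_i\Big)-\frac1p\sum_i\mathbb E_Pf_i^2. \tag{2.2}$$
Thus $\pi$ is critical exactly when $P$ has marginals $\pi_i$, that is, when $u=\pi^{1/p}$ satisfies (1.1).

**Lemma 7.** *If every law of $T$ satisfies $(V_p)$, then $T$ has exactly one non-negative $\ell^p$-singular vector tuple.*

*Proof.* A maximiser exists, so there is at least one. By (2.2), $\Psi$ is concave, and its critical points are its global maxima.

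Suppose there are two. Then $\Psi$ is constant on the segment joining them. Being analytic, it is constant on the whole intersection of their line with $\Pi$. Hence critical points accumulate at the boundary of $\Pi$, contrary to Lemma 6. $\square$

**Lemma 8.** *If some law $P$ of $T$ violates $(V_p)$, then some scaling of $T$ has at least two $\ell^p$-maximisers.*

*Proof.* Put $T_h(x)=T(x)\exp\sum_ih_i(x_i)$, and suppose that each $T_h$ has a unique maximiser $u^h$. Let $P^h$ be the law proportional to $T_h(x)\prod_iu_i^h(x_i)$. Its marginals are $(u_i^h)^p$. By Danskin's theorem [3], the function $G(h)=\max_{u\in\Sigma_p}\log T_h(u)$ is differentiable, and its gradient is this tuple of marginals.

Let $P_i$ be the marginals of $P$. The function $G(h)-\sum_i\langle h_i,P_i\rangle$ is unchanged when constants are added to the $h_i$. Testing on coordinate vectors shows that it is at least
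$$\log\min T+\sum_i\big(\max h_i-\langle h_i,P_i\rangle\big).$$
It therefore attains its minimum at some $h$, and there $P^h$ and $P$ have the same marginals. Since $\log(P/P^h)$ is a sum of functions of one coordinate, we get $\sum_x(P-P^h)\log(P/P^h)=0$. Hence $P^h=P$.

The function $\Psi$ attached to $T_h$ is thus maximal at $\pi=(P_i)$, with associated law $P$. Given $f_i$ with $\mathbb E_Pf_i=0$, take $\delta_i=f_iP_i$ in (2.2). The inequality $\Psi''\le0$ is then $(V_p)$, a contradiction. $\square$

The next lemma supplies our examples of large order.

**Lemma 9.** *Let $N$ be a Poisson variable of mean $\theta>0$, let $w:\{0,1,2,\dots\}\to[1,c]$, and put $M_j=\mathbb E[w(N)N^j]$. Assume that*
$$M_2/M_1-M_1/M_0>p. \tag{2.3}$$
*Then for all sufficiently large $n$ there is a positive $2\times\dots\times2$ tensor of order $n$ with spread at most $c$ and at least two $\ell^p$-maximisers.*

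*Proof.* On $\{0,1\}^n$ put $S=\sum_ix_i$ and $T=w(S)$. Let $P$ be the law proportional to $w(S)(\theta/n)^S(1-\theta/n)^{n-S}$. The binomial distribution converges to the Poisson distribution with all its moments. So, as $n\to\infty$,
$$\operatorname{Var}_PS\to\frac{M_2}{M_0}-\Big(\frac{M_1}{M_0}\Big)^2,\qquad \sum_i\operatorname{Var}_Px_i\le\mathbb E_PS\to\frac{M_1}{M_0}.$$
By (2.3), $(V_p)$ fails for large $n$, and Lemma 8 applies. $\square$

## 3. Rank one approximation

For $2\le p<3$ and $y\in\mathbb R^3$, put
$$Q(y)=(y_1+y_2+y_3)^2-p(y_1^2+y_2^2+y_3^2).$$

**Lemma 10.** *If the $y_i$ are neither all positive nor all negative, then $Q(y)\le0$. Otherwise $Q(y)\le3(3-p)|y_1y_2y_3|^{2/3}$.*

*Proof.* In the first case $|y_1+y_2+y_3|\le|y_i|+|y_j|$ for some $i\ne j$, so $(\sum y_i)^2\le2\sum y_i^2$.

In the second case we may assume $y>0$. Put $z_i=y_i^{2/3}$. Schur's inequality gives
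$$\sum_iy_i^2+3z_1z_2z_3\ge\sum_{i<j}z_iz_j(z_i+z_j)\ge2\sum_{i<j}y_iy_j.$$
Thus $Q(y)\le3z_1z_2z_3-(p-2)\sum y_i^2$. Finally $\sum y_i^2\ge3z_1z_2z_3$. $\square$

**Theorem 11.** *Let $n=3$ and $2\le p<3$, and put $\kappa_p=(3p-1)/(3-p)$.*

1. *If $\kappa(T)\le\kappa_p$, then $T$ has exactly one non-negative $\ell^p$-singular vector tuple.*
2. *For every $c>\kappa_p$, every format contains a positive tensor with spread at most $c$ and at least two $\ell^p$-maximisers.*

*In particular, a positive tensor of order three with spread at most $5$ has a unique best rank one approximation, and $5$ is optimal in every format.*

*Proof.* 1. Let $P$ be as in (2.1), with $\kappa=\kappa_p$, and let $\mathbb E_Pf_i=0$. By Lemma 7 it suffices to show that $\mathbb E_PQ(f)\le0$. For real $t$, put $y_i=f_i-t$. Then
$$\mathbb E_PQ(y)=\mathbb E_PQ(f)+3(3-p)t^2\ge\mathbb E_PQ(f),$$
and
$$Z\,\mathbb E_PQ(y)\le\mathbb E_\mu Q(y)+(\kappa-1)\,\mathbb E_\mu Q(y)_+. \tag{3.1}$$
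We shall choose $t$ so that the right side of (3.1) is at most $0$.

Put $a_i=\mathbb E_\mu(y_i)_+$ and $b_i=\mathbb E_\mu(-y_i)_+$. The difference $a_1a_2a_3-b_1b_2b_3$ is continuous in $t$ and takes both signs. Choose $t$ such that
$$a_1a_2a_3=b_1b_2b_3=:\alpha^3.$$
The means $m_i=\mathbb E_\mu y_i=a_i-b_i$ are then neither all positive nor all negative, so $Q(m)\le0$ by Lemma 10. Also
$$\operatorname{Var}_\mu y_i\ge(a_i+b_i)^2-(a_i-b_i)^2=4a_ib_i.$$
By independence and the AM–GM inequality,
$$\mathbb E_\mu Q(y)=Q(m)-(p-1)\sum_i\operatorname{Var}_\mu y_i\le-12(p-1)\alpha^2. \tag{3.2}$$

Let $q_i=\mu(y_i>0)$ and $q_i'=\mu(y_i<0)$. Hölder's inequality gives $\mathbb E_\mu(y_i)_+^{2/3}\le a_i^{2/3}q_i^{1/3}$, and similarly for $-y_i$. By Lemma 10 and independence,
$$\mathbb E_\mu Q(y)_+\le3(3-p)\alpha^2\Big[(q_1q_2q_3)^{1/3}+(q_1'q_2'q_3')^{1/3}\Big]\le3(3-p)\alpha^2. \tag{3.3}$$
The last step uses AM–GM and $q_i+q_i'\le1$. Since $\kappa-1=4(p-1)/(3-p)$, inequalities (3.2) and (3.3) show that the right side of (3.1) is at most $0$.

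2. Choose surjections $f_i:I_i\to\{-1,1\}$, and put
$$T(x)=\begin{cases}c&\text{if }f_1(x_1)=f_2(x_2)=f_3(x_3),\\1&\text{otherwise.}\end{cases} \tag{3.4}$$
Scale each index by the inverse of the size of its fibre under $f_i$. In the resulting law, the two constant sign patterns have probability $c/(2c+6)$ each, and the other six have probability $1/(2c+6)$ each. Hence $\mathbb Ef_i=0$ and $\mathbb Ef_if_j=(c-1)/(c+3)$ for $i\ne j$. So
$$\frac{\operatorname{Var}(f_1+f_2+f_3)}{\sum_i\operatorname{Var}f_i}=\frac{3c+1}{c+3}>p,$$
and Lemma 8 applies. The final assertion follows from Lemma 6. $\square$

**Remark 12.** Tensors of the shape (3.4) are the familiar counterexamples; see [5, §6]. What is new is that no tensor of order three, in any dimensions, loses uniqueness earlier.

In format $2\times2\times2$ with $p=2$, no scaling is needed. For $c>5$ the uniform tuple is not a maximiser, by (2.2). It is the only tuple fixed by exchanging the two indices in all modes, and this exchange preserves $T$. So there are at least two maximisers, which contradicts [12, Theorem 15].

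We turn to arbitrary order. The perturbation argument of Holley and Stroock [9], applied to (2.1), gives $(V_p)$ whenever $\kappa\le p$. For $p=2$ this can be improved.

**Theorem 13.** *In every order, a positive tensor with $\kappa(T)\le1+\sqrt2$ has exactly one non-negative $\ell^2$-singular vector tuple, and hence a unique best rank one approximation. In every sufficiently large order there is a positive tensor with spread at most $17/4$ and at least two best rank one approximations.*

*Proof.* Let $P$ be as in (2.1), with $\kappa=1+\sqrt2$, and put $\rho=w/Z$. Then
$$v:=\operatorname{Var}_\mu\rho\le\frac{(\kappa-1)^2}{4Z^2}=\frac1{2Z^2}\le\frac12.$$
We may assume $\mathbb E_\mu f_i=0$. Put $\sigma^2=\sum_i\mathbb E_\mu f_i^2$ and $W=\sum_{i\ne j}f_if_j$. The functions $1,f_1,\dots,f_n,W$ are orthogonal in $L^2(\mu)$, and $\mathbb E_\mu W^2\le2\sigma^4$.

Let $A$ and $B$ be the squared norms of the projections of $\rho-1$ on the span of the $f_i$ and on the span of $W$. Then $A+B\le v$, and
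$$\sum_{i\ne j}\operatorname{Cov}_P(f_i,f_j)\le\mathbb E_PW+\sum_i(\mathbb E_Pf_i)^2\le\sigma^2\big(\sqrt{2B}+v-B\big)\le\sigma^2\sqrt{2v}\le\frac{\sigma^2}Z.$$
Here we used that $\sqrt{2B}-B$ increases on $[0,1/2]$. On the other hand,
$$\operatorname{Var}_Pf_i=\min_b\mathbb E_\mu\,\rho\,(f_i-b)^2\ge\mathbb E_\mu f_i^2/Z.$$
This proves $(V_2)$, and Lemma 7 applies.

For the example, use Lemma 9 with $\theta=8/5$, with $w=1$ on $\{1,2,3,4\}$, and with $w=17/4$ elsewhere. Then
$$M_j=\frac{17}4\,\mathbb EN^j-\frac{13}4\,e^{-\theta}\sum_{k=1}^4\frac{k^j\theta^k}{k!}.$$
This gives $M_0=1.7331\ldots$, $M_1=2.0098\ldots$ and $M_2=6.3722\ldots$, so the left side of (2.3) exceeds $2.01$. $\square$

**Corollary 14.** *Assume that $\kappa(T)\le1+\sqrt2$, or that $n=3$ and $\kappa(T)\le5$. Then alternating least squares, started anywhere in $\Sigma_2$, converges to the best rank one approximation of $T$.*

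*Proof.* One sweep replaces each $u_i$ in turn by the normalised vector $\langle T,\otimes_{j\ne i}u_j\rangle$. This defines a continuous map $F:\Sigma_2\to\Sigma_2$. We have $T(F(u))\ge T(u)$, with equality only if $u$ satisfies (1.1). Every limit point of the iterates gives equality, and (1.1) has only one solution in $\Sigma_2$. $\square$

**Remark 15.** Multiplying the examples of Theorem 11 by positive vectors in new modes shows that the Euclidean threshold is at most $5$ in every order $n\ge3$. It therefore always lies in $[1+\sqrt2,\,5]$.

## 4. $\ell^p$-singular vector tuples

Theorem 3 imposes no bound on the spread but requires $p\ge n$. The condition $\kappa\le p$ is free of the order, but it is far from optimal. The true threshold is exponential in $p$.

**Theorem 16.**

1. *Let $p\ge2$. A positive tensor of any order and format with*
$$\kappa(T)\le\frac{e^{p/e}}{8p^2}$$
*has exactly one non-negative $\ell^p$-singular vector tuple.*
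2. *Let $p\ge6$. In every sufficiently large order there is a positive $2\times\dots\times2$ tensor with*
$$\kappa(T)\le8p^2e^{p/e}$$
*and at least two $\ell^p$-maximisers.*

Part 1 has content only for $p>21$, since $e^{p/e}<8p^2$ on $[2,21]$. Its proof establishes $(V_p)$ for every measure of the form (2.1). So reweighting a product measure by a factor between $1$ and $\kappa$ gives a constant in $(V_p)$ of at most $(e+o(1))\log\kappa$ as $\kappa\to\infty$. By the proof of part 2, this is optimal.

## 5. Proof of Theorem 16

Let $y_1,\dots,y_n$ be independent real random variables, each taking finitely many values. Put $S=\sum y_i$ and $V=\sum y_i^2$. We shall find a centre $a$ such that $(S-a)^2$ rarely exceeds $rV$. No assumption is made on the means or on symmetry.

The comparison of two opposite events below is in the spirit of the inequalities of Talagrand [14] and Maurey [11]. Integrating over a scale parameter is a standard device for self-normalised sums [4]. The constant $e$ comes from the following inequality.

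**Lemma 17.** *If $\xi<1$, $\eta\le1/2$ and $(1-\xi)(1-\eta)\ge1$, then*
$$e^\xi+(e-1)\,e^{\eta/(e-1)}\le e.$$

*Proof.* The left side increases in both variables. If $\xi<-1$, we may replace $(\xi,\eta)$ by $(-1,1/2)$. It therefore suffices to treat $\xi=1-x$ and $\eta=1-1/x$, with $0<x\le2$. The claim becomes $h(x)\ge0$, where
$$h(x)=(e-1)\log\frac{e-e^{1-x}}{e-1}-1+\frac1x.$$
We have $h(1)=0$ and
$$h'(x)=\frac{e-1}{e^x-1}-\frac1{x^2}.$$
So $h'(x)$ has the sign of $e-1-k(x)$, where $k(x)=(e^x-1)/x^2$.

The series expansion of $k$ shows that it is convex on $(0,\infty)$. Also $k(1)=e-1$ and $k(2)=(e-1)(e+1)/4<e-1$. Hence $k\ge e-1$ on $(0,1]$ and $k\le e-1$ on $[1,2]$. Thus $h$ is minimal at $1$. $\square$

Fix $r>0$ and $a\in\mathbb R$. For $s>0$ define the events
$$E_s^\pm=\{\pm2s(S-a)-V\ge rs^2\}.$$
With $\varphi(z)=2z-z^2=1-(1-z)^2$, they can be written as
$$E_s^\pm=\Big\{\sum_i\varphi(\pm y_i/s)\ge r\pm2a/s\Big\}. \tag{5.1}$$
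Changing the signs of $a$ and of all the $y_i$ exchanges the two families.

**Lemma 18.** *For at least one choice of sign, $\Pr(E_s^\pm)\le e^{-r/e}$ for all $s>0$.*

*Proof.* It suffices to show that $\min\{\Pr(E_s^+),\Pr(E_t^-)\}\le e^{-r/e}$ for all $s,t>0$. By symmetry, assume $t\le s$. Put $q=t/(s+t)\le1/2$, and
$$\xi_i=(1-q)\varphi(y_i/s),\qquad\eta_i=q\,\varphi(-y_i/t).$$
Then $\xi_i<1$ and $\eta_i\le1/2$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}(1-\xi_i)(1-\eta_i)&=\big[q+(1-q)(1-y_i/s)^2\big]\big[q(1+y_i/t)^2+1-q\big]\\&\ge\big[q(1+y_i/t)+(1-q)(1-y_i/s)\big]^2=1.\end{aligned}$$
Lemma 17 and the weighted AM–GM inequality now give
$$\big(\mathbb Ee^{\xi_i}\big)^{1/e}\big(\mathbb Ee^{\eta_i/(e-1)}\big)^{1-1/e}\le1. \tag{5.2}$$

Put $L=(1-q)r+2a/(s+t)$. By (5.1), we have $\sum\xi_i\ge L$ on $E_s^+$, and $\sum\eta_i\ge r-L$ on $E_t^-$. Markov's inequality and independence yield
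$$\Pr(E_s^+)\le e^{-L}\prod_i\mathbb Ee^{\xi_i},\qquad\Pr(E_t^-)\le e^{-(r-L)/(e-1)}\prod_i\mathbb Ee^{\eta_i/(e-1)}.$$
Together with (5.2), these give
$$\Pr(E_s^+)^{1/e}\Pr(E_t^-)^{1-1/e}\le e^{-r/e}.\qquad\square$$

**Lemma 19.** *Assume that $r\ge20$, $\mathbb EV=1$ and $|a-\mathbb ES|\le\sqrt{r+1}$. Then $\Pr(E_s^\pm)\le s^{-r/2}$ for both signs and all $s\ge e$.*

*Proof.* By symmetry we treat the sign $+$. Put $\tau=\log s$ and $g(z)=e^{\tau\varphi(z)}$. With $x=\tau(1-z)^2$, we have
$$g''(z)=\tau s\,(4x-2)e^{-x}\le4e^{-3/2}\tau s\le\tau s.$$
Hence $g(z)\le1+2\tau z+\tau sz^2/2$ for all real $z$. By independence,
$$\mathbb E\prod_ig(y_i/s)\le\exp\Big(\frac{2\tau\,\mathbb ES}s+\frac\tau{2s}\Big).$$
By (5.1) and Markov's inequality,
$$\Pr(E_s^+)\le s^{-r+(2(\mathbb ES-a)+1/2)/s}.$$
Finally, $(2\sqrt{r+1}+1/2)/e\le r/2$ for $r\ge20$. $\square$

**Proposition 20.** *If $r\ge20$ and $\mathbb EV=1$, there is a real $a$ such that*
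$$\mathbb E\big((S-a)^2-rV\big)_+\le5r^2e^{-r/e}.$$

*Proof.* The left side equals $U_+(a)+U_-(a)$, where
$$U_+(a)=\mathbb E\big((S-a)_+^2-rV\big)_+,\qquad U_-(a)=\mathbb E\big((a-S)_+^2-rV\big)_+.$$
The difference $U_+-U_-$ is continuous and takes both signs. Choose $a$ such that $U_+(a)=U_-(a)=:U$.

If $a\ge\mathbb ES$, Jensen's inequality and independence give
$$(a-\mathbb ES)^2-r\le U_-(a)=U_+(a)\le\operatorname{Var}S\le\mathbb EV=1.$$
The case $a\le\mathbb ES$ is symmetric. So $|a-\mathbb ES|\le\sqrt{r+1}$, and Lemma 19 applies. By symmetry, we may assume that Lemma 18 holds with the sign $+$.

Consider an outcome for which $D=S-a>0$ and $\Delta=D^2-rV>0$. It belongs to $E_s^+$ exactly when $s>0$ lies between $(D-\sqrt\Delta)/r$ and $(D+\sqrt\Delta)/r$. The integral of $s$ over this interval is $2D\sqrt\Delta/r^2$, which is at least $2\Delta/r^2$. Taking expectations, and splitting the integral at $s=e$, we obtain
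$$U\le\frac{r^2}2\int_0^\infty s\Pr(E_s^+)\,ds\le\frac{r^2}2\Big(\frac{e^2}2\,e^{-r/e}+\frac{e^{2-r/2}}{r/2-2}\Big)\le\frac{5e^2}{16}\,r^2e^{-r/e}.$$
Since $5e^2/8<5$, the bound on $2U$ follows. $\square$

*Proof of Theorem 16.* 1. Put $\kappa=\kappa(T)$. Since $\kappa\ge1$, the hypothesis forces $p>21$. Put $r=p-1$.

Suppose that a law $P$ as in (2.1) violates $(V_p)$ for some functions $f_i$. We may assume that $\mathbb E_Pf_i=0$, and that $V=\sum f_i^2$ satisfies $\mathbb E_\mu V=1$. Put $S=\sum f_i$. For every real $a$,
$$\mathbb E_P(S-a)^2\ge\operatorname{Var}_PS>(r+1)\,\mathbb E_PV.$$
Consequently
$$\kappa\,\mathbb E_\mu\big((S-a)^2-rV\big)_+\ge\mathbb E_\mu\,w\big((S-a)^2-rV\big)>\mathbb E_\mu\,wV\ge1.$$
The $f_i$ are independent under $\mu$, so Proposition 20 gives
$$\kappa>\frac{e^{r/e}}{5r^2}\ge\frac{e^{p/e}}{5e^{1/e}p^2}>\frac{e^{p/e}}{8p^2}.$$
This contradicts the hypothesis. Every law of $T$ therefore satisfies $(V_p)$, and Lemma 7 applies.

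2. Put $k=\lceil p\rceil+2\ge8$, and define $\theta>0$ by $\theta^k=(k-1)!$. Since $k!\le e\sqrt k\,(k/e)^k$ and $k>e^2$, we have $\theta\le k/e$.

Let $c=1+k^2e^\theta$. Take $w=c$ on $\{0,k\}$ and $w=1$ elsewhere. This weight adds to the Poisson distribution a mass $k^2$ at $0$ and a mass $k$ at $k$. So, in the notation of Lemma 9,
$$M_0=1+k+k^2,\qquad M_1=\theta+k^2,\qquad M_2=\theta+\theta^2+k^3.$$
As $\theta<k$, we have $M_1/M_0<1$ and $M_2/M_1>k-1$. The left side of (2.3) thus exceeds $k-2\ge p$. Finally, for $p\ge6$,
$$c\le1+(p+3)^2e^{(p+3)/e}<8p^2e^{p/e}.$$
Lemma 9 gives the required tensors. $\square$
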